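# Particle Filtering of Diffusions with Frequent Noise-Free Observations: One Particle Is Worth One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particle filters (PFs) for an elliptic diffusion of which a linear function is observed without noise at spacing $h$. When the volatility of the data depends on the hidden coordinates, each observation carries a fixed amount of information, however small $h$ is. We determine how much of it the PF retains as $h\downarrow0$. Suppose that $N$ particles are resampled multinomially every $m$ steps, and put $\kappa=(1-1/N)(Nm-(m+1)/2)$. For fixed $N$ and $m$ the particles merge into one point. This point solves a Langevin equation whose potential is $\kappa$ times a Kullback–Leibler divergence. Suppose next that the Fisher information $I$ of one observation is nondegenerate, and that $Nm\to\infty$ with $Nm\le h^{-\gamma}$, $\gamma<1/2$. Then the error is asymptotically mixed normal with covariance $(\kappa I)^{-1}$, whatever the hidden dynamics. In particular, a PF that resamples at every step needs at least $h^{-1/2+o(1)}$ particles to reach the classical accuracy $h^{1/4}$. Two particles, resampled every $h^{-1/2}$ steps, reach it in time average.

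## 1 Introduction

Let $X$ be a diffusion in $\mathbb R^{d_x}$, and suppose that $AX$ is recorded exactly at discrete times, where $A$ has full row rank $d_y<d_x$. The filter, that is, the law of the current state given the data, then lives on an affine subspace. Zhumekenov, Beskos, Crisan, Jasra and Kantas [15] construct PFs that move directly on these subspaces. Their construction allows a state-dependent diffusion coefficient, and their diffusion algorithm resamples after every observation. Earlier treatments of exact observations include [7, 10], and a multilevel method is given in [1].

We ask how many particles such a PF needs when the observations are frequent. Let $h$ be their spacing. If the volatility of $AX$ depends on the hidden coordinates, each normalized increment of the data is informative about them. In the limit the filter is supported on a level set of the volatility [5], and rolling averages of squared increments estimate that level at the rate $h^{1/4}$ [9].

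The PF has difficulty using this information. Resampling merges the particles within about $N$ steps, during which they can separate only by $\sqrt{Nh}$. Their weights are therefore almost equal, and one might expect the algorithm to behave like a single unweighted particle. We show that the small differences between the weights add up to a drift, which can be computed exactly.

Our results, for $N$ particles resampled every $m$ steps, are the following.

- (i) For fixed $N$ and $m$, the PF converges as $h\downarrow0$ to an explicit diffusion. The number of particles enters as an inverse temperature (Proposition 3.1).
- (ii) If the volatility locally identifies the hidden state, $Nm\to\infty$ and $Nm\le h^{-\gamma}$ with $\gamma<1/2$, the error obeys a central limit theorem. Its covariance is the Cramér–Rao bound for $\kappa$ independent observations, and $\kappa\sim N$ when $m=1$ (Proposition 3.2).
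- (iii) In this range every particle misses the region that carries the exact filter, although the effective sample size is asymptotically $N$ (Corollary 3.3).
- (iv) Two particles attain the rate $h^{1/4}$ in time average when $m=\lceil h^{-1/2}\rceil$ (Proposition 3.4).

The usual limit theory [6, 7] sends $N\to\infty$ for a fixed observation sequence, and the convergence result of [15] fixes both $N$ and the observations. Chopin, Singh, Soto and Vihola [4] take continuous-time limits at fixed $N$, but with log-weights of order $h$. The closest ideas come from population genetics. There the mean trait moves by the trait covariance times the fitness gradient [12], and population size acts as an inverse temperature [13]; rigorous scaling limits are proved in [2, 3]. We know of no earlier result of type (i) or (ii) for a PF. Section 5 continues the comparison.

Section 2 describes the model and the algorithms. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in Appendix A.

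## 2 Modeling and Filtering

### 2.1 Diffusion and Observations

Let
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad \Sigma=\sigma\sigma^\top,$$
with $x_0$ known. Fix $T>0$ and put $h=T/n$ and $\varepsilon=\sqrt h$. The data are $AX_{kh}$, $1\le k\le n$. All limits are taken as $n\to\infty$.

Let the columns of $V$ be an orthonormal basis of $\ker A$. As in [15], the free coordinate is $z=V^\top x$. We put $y=Ax$ and work from now on in the coordinates $x=(y,z)$, so that $X=(Y,Z)$. Define
$$a=\Sigma_{yy},\qquad \beta=\Sigma_{zy}a^{-1},\qquad S=\Sigma_{zz}-\beta a\beta^\top,\qquad s=S^{1/2}.$$
Without changing the law of $X$, we may write, with independent Brownian motions $W^y,W^z$,
$$dY=\mu_y\,dt+a^{1/2}dW^y,\qquad dZ=\mu_z\,dt+\beta a^{1/2}dW^y+s\,dW^z .$$

The normalized increment $U_k=(Y_{kh}-Y_{(k-1)h})/\varepsilon$ is approximately $\mathcal N(0,a(X_{(k-1)h}))$. The corresponding log-likelihood and Fisher information for $z$ are
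$$\ell(x,u)=-\tfrac12\log\det a(x)-\tfrac12u^\top a(x)^{-1}u,\qquad I(x)_{ij}=\tfrac12\operatorname{Tr}\big(a^{-1}\partial_{z_i}a\;a^{-1}\partial_{z_j}a\big)(x).$$
For $x=(y,z)$ and a candidate hidden value $\hat z$, we write $\hat x=(y,\hat z)$ and
$$H(x,\hat z)=\mathrm{KL}\big(\mathcal N(0,a(x))\,\|\,\mathcal N(0,a(\hat x))\big).$$
We denote by $\nabla H$ the gradient in $\hat z$. At $\hat z=z$ it vanishes, and the Hessian there is $I(x)$.

### 2.2 Particle Filters

We describe a PF by a move $\Psi$ and a log-weight $\Lambda$. Both are functions of $(\varepsilon,x,u,\omega)$. Here $\omega$ is a standard Gaussian vector of fixed dimension, whose first $d_x-d_y$ components are denoted $\zeta$.

**Algorithm 1.** Start $N\ge2$ particles at $Z_0$ with equal weights. For $k=1,\dots,n$:

1. For each particle $i$, with current position $z$, put $x=(Y_{(k-1)h},z)$ and draw an independent copy $\omega_k^i$ of $\omega$. Move the particle to $z_k^i=z+\varepsilon\Psi(\varepsilon,x,U_k,\omega_k^i)$. Multiply its weight by $\exp\Lambda(\varepsilon,x,U_k,\omega_k^i)$.
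2. With $\rho_k^i$ the normalized weights, report $\hat z_k=\sum_i\rho_k^iz_k^i$.
3. If $m$ divides $k$, draw $N$ positions independently from $\sum_i\rho_k^i\delta_{z_k^i}$ and reset the weights.

We use the following assumptions.

- **(A1)** The functions $\mu$ and $\sigma$ are smooth and bounded, with bounded derivatives of all orders. The matrix $\Sigma$ is uniformly positive definite.
- **(A2)** The functions $\Psi$ and $\Lambda$ are smooth for $\varepsilon\in[0,1]$. They, and each of their partial derivatives, are bounded by polynomials in $|u|+|\omega|$. Moreover
$$\Psi(0,x,u,\omega)=\beta(x)u+s(x)\zeta,\qquad \Lambda(0,x,u,\omega)=\ell(x,u).$$
- **(A3)** Almost surely, $I(X_t)$ is positive definite for all $t\in[0,T]$.

Assumption (A3) says that the volatility identifies the hidden state locally. No global injectivity is required, and Proposition 3.1 does not use (A3). Assumption (A2) says that the proposal is optimal to leading order. It covers two instances of the degenerate-noise PFs of [15].

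*The Euler filter.* Apply [15, Section 3.1.2], with the optimal proposal, to the Euler transition of step $h$. This gives
$$\Psi=\beta u+s\zeta+\varepsilon(\mu_z-\beta\mu_y),\qquad \Lambda=\ell(x,u-\varepsilon\mu_y),$$
with the coefficients evaluated at $x$.

*The bridge filter.* Keep this proposal and use the guided-bridge weight of [15, Section 4.3.2], at any fixed discretization level. Take the auxiliary process to be driftless, with diffusion coefficient frozen at the endpoint. Appendix A.1 writes out $\Lambda$ and checks (A2).

## 3 High-Frequency Limits

Write $\Psi_1$ and $\Lambda_1$ for the $\varepsilon$-derivatives of $\Psi$ and $\Lambda$ at $\varepsilon=0$. With $U\sim\mathcal N(0,a(x))$ independent of $\omega$, set
$$b_N(x,\hat z)=\mathbb E\Big[\Psi_1(\hat x,U,\omega)+\Big(1-\frac1N\Big)s(\hat x)\,\zeta\,\Lambda_1(\hat x,U,\omega)\Big].$$
This function is bounded uniformly in $N$. For the Euler filter it equals $(\mu_z-\beta\mu_y)(\hat x)$. Finally, set
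$$\kappa=\Big(1-\frac1N\Big)\Big(Nm-\frac{m+1}2\Big),\qquad\text{so that}\qquad \frac{Nm}4\le\kappa\le Nm .$$

### 3.1 A Fixed Number of Particles

**Proposition 3.1.** *Assume (A1–2) and fix $N$ and $m$. Then $\max_{k,i}|z_k^i-\hat z_k|\to0$ in probability. The process $(X_t,\hat z_{\lfloor t/h\rfloor})_{t\le T}$ converges in law to $(X_t,\hat Z_t)_{t\le T}$, where $\hat Z_0=Z_0$ and*
$$d\hat Z_t=\beta(\hat X_t)\,dY_t+s(\hat X_t)\,dB_t+\big\{b_N(X_t,\hat Z_t)-\kappa\,S(\hat X_t)\nabla H(X_t,\hat Z_t)\big\}\,dt. \tag{3.1}$$
*Here $\hat X=(Y,\hat Z)$, and $B$ is a Brownian motion independent of $X$.*

**Remark 3.1.** Equation (3.1) involves $X_t$ only through $Y_t$ and $a(X_t)=d\langle Y\rangle_t/dt$. It is therefore driven by the data and by $B$, which is what remains of the randomness of the algorithm. If $S$ is constant and $x$ is frozen, the terms $s\,dB-\kappa S\nabla H\,dt$ have invariant measure $e^{-2\kappa H}d\hat z$. In this sense $2\kappa$ is an inverse temperature.

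### 3.2 A Central Limit Theorem

We now let $N$ and $m$ depend on $n$. Either of them may stay bounded.

**Proposition 3.2.** *Assume (A1–3). Suppose that $Nm\to\infty$ and $Nm\le h^{-\gamma}$ for some $\gamma<1/2$. Then*
$$\big(X_T,\ \sqrt\kappa\,(\hat z_n-Z_T)\big)\ \Longrightarrow\ \big(X_T,\ I(X_T)^{-1/2}\mathcal G\big),$$
*where $\mathcal G$ is a standard Gaussian vector independent of $X_T$. Moreover $\sqrt\kappa\max_i|z_n^i-\hat z_n|\to0$ in probability.*

**Remark 3.2.** The covariance $(\kappa I(X_T))^{-1}$ is that of an efficient estimator of $Z_T$ from $\kappa$ independent draws of $\mathcal N(0,a(X_T))$. It does not involve $\mu$, $\beta$, $S$ or the choice of algorithm within (A2). A faster hidden state is harder to follow, but it also spreads the particles more, and the two effects cancel exactly.

**Corollary 3.3.** *Assume (A1–3), let $Nm\le h^{-\gamma}$ with $\gamma<1/2$, and let $\gamma/2<\alpha<1/4$. Let $\mathsf B$ be the ball of radius $h^\alpha$ about $Z_T$. Then:*

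1. *The mass that the exact filter gives to $\mathsf B$ tends to one in probability.*
2. *With probability tending to one, no particle $z_n^i$ lies in $\mathsf B$.*
3. *The effective sample size $\mathrm{ESS}_k=1/\sum_i(\rho_k^i)^2$ satisfies $\min_{k\le n}\mathrm{ESS}_k/N\to1$ in probability.*

Thus the effective sample size, one of the main diagnostics in [15], cannot detect this failure.

### 3.3 Two Particles

At $m\asymp h^{-1/2}$ the weights are no longer close to uniform, and a different argument is needed.

**Proposition 3.4.** *Assume (A1–3), and take $N=2$ and $m=\lceil h^{-1/2}\rceil$. Then*
$$\Big(\frac1n\sum_{k=1}^n\max_i|z_k^i-Z_{kh}|^2\Big)^{1/2}=O_{\mathbb P}(h^{1/4}).$$

**Remark 3.3.** Suppose that $m=1$ and $0<\alpha<1/4$. By Propositions 3.1 and 3.2, the error at time $T$ is $O_{\mathbb P}(h^\alpha)$ when $N\asymp h^{-2\alpha}$, and it is not when $N=o(h^{-2\alpha})$. Approaching the rate $h^{1/4}$ therefore costs $n^{3/2-o(1)}$ operations. The filter of Proposition 3.4 costs $O(n)$.

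## 4 An Example

Take $d_x=2$, $d_y=1$ and
$$dY=a(Z)^{1/2}dW^y,\qquad dZ=\mu_z(Z)\,dt+\sigma_0\,dW^z .$$
Assume (A1) and $a'>0$, as holds for $a(z)=2+\tanh z$. Then $I=\frac12(a'/a)^2$, so (A3) holds. For the Euler filter with $m=1$, equation (3.1) becomes
$$d\hat Z=\mu_z(\hat Z)\,dt+\sigma_0\,dB+\frac{(N-1)^2}{N}\,\frac{\sigma_0^2a'(\hat Z)}{2a(\hat Z)^2}\big(d\langle Y\rangle-a(\hat Z)\,dt\big).$$
The PF is a copy of the hidden process, corrected by the gap between observed and predicted quadratic variation. The gain is set by the number of particles.

When $N\to\infty$ with $N\le h^{-\gamma}$, Proposition 3.2 gives
$$\sqrt N\,\big(\log a(\hat z_n)-\log a(Z_T)\big)\Longrightarrow\mathcal N(0,2).$$
This is also the limit law for the logarithm of a sample variance computed from $N$ independent Gaussian increments.

If instead $a$ depends only on $y$, then $H=0$, and the limit of the Euler filter is the same for all fixed $N$ and $m$. The diffusion coefficients of both FitzHugh–Nagumo examples in [15] have this form, so the drift $\kappa S\nabla H$ plays no part in those experiments.

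## 5 Conclusions

With frequent exact observations, and below the scale $Nm\approx h^{-1/2}$, the accuracy of the PF is governed by the single number $\kappa$. Resampling less often has the same effect as adding particles, at no extra cost.

It is known that repeated resampling can damage a finely discretized particle method; see [4], and the bias of order $n/N$ exhibited in [14]. Our results identify what the damaged filter computes and the law of its error. In the genetic limits [2, 3], selection is given by fixed functions of the traits. Here it is renewed by the data at every step, with fluctuations of order one, and its optimum moves with the signal. Proposition 3.2 also requires control over an unbounded number of relaxation times, uniformly in $N$ and $m$.

We have not proved that $N\gg h^{-1/2}$ suffices to recover the shape of the filter when $m=1$. Nor do we treat positive observation noise, unbounded coefficients, or systematic and adaptive resampling.

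## Appendix A Proofs and Auxiliary Material

### A.1 Verification of (A2) for the Bridge Filter

Put $\mathsf u=(u,\Psi)$, $x'=x+\varepsilon\mathsf u$ and $t_j=j2^{-l}$, where $l$ is the discretization level. Write the points of the discretized bridge as $x_j^\circ=x+\varepsilon P_j$. Then $P_0=0$ and
$$P_{j+1}=P_j+2^{-l}\{\varepsilon\mu(x_j^\circ)+\Sigma(x_j^\circ)p_j\}+2^{-l/2}\sigma(x_j^\circ)\omega_j,\qquad p_j=\frac{\Sigma(x')^{-1}(\mathsf u-P_j)}{1-t_j},$$
where the $\omega_j$ are further components of $\omega$. Up to a constant common to all particles, the log-weight is
$$\begin{aligned}\Lambda={}&-\tfrac12\log\det\Sigma(x')-\tfrac12\mathsf u^\top\Sigma(x')^{-1}\mathsf u+\tfrac12\log\det S(x)+\tfrac12|\zeta|^2\\&+2^{-l}\sum_{j<2^l}\Big\{\varepsilon\mu(x_j^\circ)\cdot p_j-\tfrac12\operatorname{Tr}\Big[\big(\Sigma(x_j^\circ)-\Sigma(x')\big)\Big(\frac{\Sigma(x')^{-1}}{1-t_j}-p_jp_j^\top\Big)\Big]\Big\}.\end{aligned}$$
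This is a finite composition of polynomials and of bounded smooth functions with bounded derivatives, and $x$ enters only through the latter. The bounds in (A2) follow.

At $\varepsilon=0$ the second line vanishes. The first line then equals $\ell(x,u)$, because $\det\Sigma=\det a\det S$ and $\mathsf u^\top\Sigma^{-1}\mathsf u=u^\top a^{-1}u+|\zeta|^2$.

### A.2 Estimates for One Block

In Sections A.2–A.5 we assume that $Nm\le h^{-\gamma}$ with $\gamma<1/2$, and that $h$ is small. Put
$$K=Nm,\qquad \delta=mh,\qquad r=\sqrt{Kh},\qquad\theta=K\varepsilon\le h^{1/2-\gamma}.$$
We use the following relations throughout:
$$r^2=N\delta,\quad r\le r\sqrt K=\theta,\quad \sqrt\delta\le m\varepsilon=\frac\theta N,\quad mr^2=K\delta=\frac{\theta^2}N,\quad \delta\sqrt K=\frac{r\theta}N .$$

A *block* consists of $m$ steps followed by resampling. The states $(x,z^1,\dots,z^N)$ of the signal and the particles at times $j\delta$ form a Markov chain, with kernel $\mathsf P$. For such a state, with $x=(y,z)$, let $\hat z$, $Q$ and $D$ be the mean, covariance and diameter of the empirical measure of the particles. Put
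$$\mathbf x=(x,\hat z),\qquad e=\sqrt K(\hat z-z),\qquad g=-\nabla H(x,\hat z),\qquad \Gamma=Q-\frac{(N-1)^2}N\,\delta\,S(\hat x).$$
A prime denotes the value one block later, and a subscript $j$ the value at time $j\delta$. Let $\mathcal L$, $\mathbf b$ and $\mathbf a$ be the generator, drift and diffusion matrix of the pair $(X,\hat Z)$ in (3.1).

Let $L=h^{-\eta}$, with $\eta>0$ chosen below. A state is *good* if $D\le Lr$ and $|e|\le L$. For a block started from a good state, $O_*(\alpha)$ denotes a variable whose $\mathbb L_p$ norm is at most $C_pL^c\alpha$ for every $p$, uniformly in the state, in $h,N,m$ and in any index.

The exponent $c$ is a numerical constant. It increases only finitely often below, and does not depend on $\eta$, on $p$, or on the integer $q$ used later. We fix $\eta$ so that $c\eta\le(1/2-\gamma)/2$ for the largest such $c$. Then $L^c\theta\le\sqrt\theta$. Three rules follow from Hölder's and Markov's inequalities:

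- These bounds can be multiplied.
- A maximum of polynomially many (in $n$) variables of size $O_*(\alpha)$ is $O_*(\alpha)$.
- A variable of size $O_*(\theta)$ exceeds a fixed positive constant only with *negligible* probability, meaning smaller than every power of $h$.

At a good state $g=O_*(K^{-1/2})$ and $Q,\Gamma=O_*(r^2)$.

**Lemma A.1.** *Assume (A1–2) and start a block from a good state.*

*(a) For $k\le m$ we have $z_k^i-\hat z=O_*(r)$ and $N\rho_k^i-1=O_*(\theta)$. Also $\mathbf x'-\mathbf x=O_*(\sqrt\delta)$ and $Q'-Q=O_*(r\sqrt\delta)$.*

*(b) We have*
$$\begin{aligned}\mathbb E[\mathbf x'-\mathbf x]&=\delta\,\mathbf b(\mathbf x)+(0,\ m\Gamma g)+O_*(\theta\delta\sqrt K),\\ \mathbb E[(\mathbf x'-\mathbf x)(\mathbf x'-\mathbf x)^\top]&=\delta\,\mathbf a(\mathbf x)+\operatorname{diag}(0,\ \Gamma/N)+O_*(\theta\delta),\\ \mathbb E[Q'-Q]&=-\Gamma/N+O_*(\theta\delta).\end{aligned}$$

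*(c) For $q\in\mathbb N$, the function $M=N^{-2}\sum_{i,i'}|z^i-z^{i'}|^{2q}$ satisfies*
$$\mathsf PM\le\Big(1-\frac1{2N}\Big)M+\frac{C_qr^{2q}}N.$$

*Proof.* Shift the start of the block to time $0$. Unless an argument is shown, $\beta$, $s$ and $S$ are evaluated at $\hat x$. Angle brackets denote the unweighted average over particles.

*Positions.* Put $x_k^i=(Y_{kh},z_k^i)$. By (A2),
$$z_k^i-z_{k-1}^i=\varepsilon\beta(x_{k-1}^i)U_k+\varepsilon s(x_{k-1}^i)\zeta_k^i+h\Psi_1(x_{k-1}^i,U_k,\omega_k^i)+O_*(\varepsilon^3).$$
Burkholder's inequality gives $x_k^i-x_0^i=O_*(\sqrt\delta)$, so $x_k^i-\hat x=O_*(r)$. The variables
$$\tilde U_k=a(x)^{1/2}(W^y_{kh}-W^y_{(k-1)h})/\varepsilon$$
are independent $\mathcal N(0,a(x))$ and satisfy $U_k-\tilde U_k=O_*(\sqrt\delta)$. We freeze the coefficients at $\hat x$ and apply Burkholder's inequality to the differences. This gives
$$z_k^i=z^i+\beta(Y_{kh}-y)+\varepsilon s\sum_{t\le k}\zeta_t^i+O_*(r\sqrt\delta).\tag{A.1}$$
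The martingale terms have mean zero, so also
$$\mathbb E[z_m^i-z^i]=\delta\{\beta\mu_y(x)+\mathbb E\Psi_1(\hat x,\tilde U_1,\omega)\}+O_*(r\delta).\tag{A.2}$$

By (A.1), $z_k^i-\langle z_k\rangle=v_k^i+O_*(r\sqrt\delta)$, where
$$v_k^i=z^i-\hat z+\varepsilon s\sum_{t\le k}(\zeta_t^i-\langle\zeta_t\rangle)=O_*(r).$$
The $v_k^i$ are independent of the signal. They satisfy $\langle v_k\rangle=0$ and
$$\mathbb E\langle v_mv_k^\top\rangle=Q+(1-1/N)khS.\tag{A.3}$$

*Weights.* Put $G_k=\nabla_z\ell(\hat x,\tilde U_k)$ and $\Lambda_k^i=\Lambda_1(\hat x,\tilde U_k,\omega_k^i)$. The $G_k$ are i.i.d. with mean $g$, and are independent of all the $\omega$'s. Expand $\Lambda$ about $\varepsilon=0$ and the point $(Y_{(k-1)h},\langle z_{k-1}\rangle)$. Up to a term that does not depend on $i$, the $k$th log-weight increment is
$$v_{k-1}^i\cdot G_k+\varepsilon\Lambda_k^i+O_*(r^2).$$
Hence the final log-weights, centred to have average zero, are $\lambda^i=\chi^i+\psi^i+O_*(\theta^2/N)$, where
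$$\chi^i=\sum_{k\le m}v_{k-1}^i\cdot(G_k-g),\qquad \psi^i=\sum_{k\le m}\big\{v_{k-1}^i\cdot g+\varepsilon(\Lambda_k^i-\langle\Lambda_k\rangle)\big\}.$$

Given all the $\omega$'s, $\chi^i$ is a sum of independent centred variables. Thus $\chi^i=O_*(r\sqrt m)=O_*(\theta/\sqrt N)$, and $\chi^i$ is orthogonal to every square-integrable function of the $v$'s. A termwise bound gives $\psi^i=O_*(m\varepsilon)=O_*(\theta/N)$.

When $\max_i|\lambda^i|\le1$ we have $N\rho_m^i=e^{\lambda^i}/\langle e^\lambda\rangle=1+\lambda^i+O(\max_i|\lambda^i|^2)$. The complementary event is negligible, and on it $N\rho_m^i\le N$. Therefore
$$N\rho_m^i=1+\chi^i+\psi^i+O_*(\theta^2/N).\tag{A.4}$$
The same argument applies at every step $k\le m$.

*Selection.* Let $z^-$ and $Q^-$ be the weighted mean and covariance just before resampling. By (A.4),
$$z^--\langle z_m\rangle=\langle(\chi+\psi)v_m\rangle+O_*(r\theta^2/N)=O_*(\theta\sqrt\delta).\tag{A.5}$$
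The term in $\chi$ has mean zero. Since $\langle v_m\rangle=0$ and the $\omega_k^i$ are i.i.d.,
$$\varepsilon\,\mathbb E\big\langle(\Lambda_k-\langle\Lambda_k\rangle)v_m\big\rangle=h(1-1/N)\,s\,\mathbb E[\zeta\Lambda_1(\hat x,\tilde U_1,\omega)].$$
Together with (A.2) and (A.3), this gives
$$\mathbb E[z^--\hat z]=\delta(\beta\mu_y(x)+b_N)+\Big\{mQ+\Big(1-\frac1N\Big)\frac{m-1}2\,\delta S\Big\}g+O_*(\theta\delta\sqrt K).$$
By the definitions of $\kappa$ and $\Gamma$, the matrix in braces equals $\kappa\delta S+m\Gamma$.

In the same way, (A.4) and (A.5) give $Q^-=\langle(1+\chi)v_mv_m^\top\rangle+O_*(\theta\delta)$. Hence
$$Q^--Q=O_*(r\sqrt\delta),\qquad \mathbb EQ^-=Q+(1-1/N)\delta S+O_*(\theta\delta).$$

*Resampling.* Condition on everything before resampling. Then $\hat z'-z^-$ is centred with covariance $Q^-/N$, and $Q'$ has mean $(1-1/N)Q^-$. Moment bounds for independent sums give $\hat z'-z^-=O_*(r/\sqrt N)$ and $Q'-Q^-=O_*(r^2/\sqrt N)$. Since $r/\sqrt N=\sqrt\delta$ and $\mathbb E[X_\delta-x]=\delta\mu(x)+O(\delta^{3/2})$, we obtain (a) and the first and third lines of (b).

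For the second line, (A.1) and (A.5) give
$$\hat z'-\hat z=\beta(Y_\delta-y)+\varepsilon s\sum_{k\le m}\langle\zeta_k\rangle+(\hat z'-z^-)+O_*(\theta\sqrt\delta).$$
The second and third terms are uncorrelated with each other and with the signal. Their covariances add up to
$$\frac{\delta S+\mathbb EQ^-}N=\delta S+\frac\Gamma N+O_*(\theta\delta).$$
The second moment matrix of $X_\delta-x$ is $\delta\Sigma(x)+O(\delta^{3/2})$, and the second line follows.

*Higher moments.* For $i\ne i'$ put $u=z^i-z^{i'}$ and $\tilde u=v_m^i-v_m^{i'}\sim\mathcal N(u,2\delta S)$. We have
$$z_m^i-z_m^{i'}=\tilde u+r\,O_*(\theta/N),\qquad N^2\rho_m^i\rho_m^{i'}=1+\chi^i+\chi^{i'}+O_*(\theta/N).$$
Both $\tilde u$ and $z_m^i-z_m^{i'}$ have $\mathbb L_p$ norm at most $|u|+C_pr$. Using the orthogonality of $\chi$, we obtain
$$\mathbb E\big[N^2\rho_m^i\rho_m^{i'}|z_m^i-z_m^{i'}|^{2q}\big]=\mathbb E|\tilde u|^{2q}+(|u|+r)^{2q}O_*(\theta/N).$$
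Now $\mathbb E|\tilde u|^{2q}\le|u|^{2q}+C_q(r^2/N)(|u|+r)^{2q-2}$. By Young's inequality, the right side above is at most $(1+\frac1{2N})|u|^{2q}+C_qr^{2q}/N$ for small $h$. Finally,
$$\mathsf PM=(1-1/N)\,\mathbb E\sum_{i,i'}\rho_m^i\rho_m^{i'}|z_m^i-z_m^{i'}|^{2q},$$
which proves (c). ∎

Let $J=\lfloor T/\delta\rfloor$, and let $\tau_0$ be the first $j$ at which the state is not good. Iterating (c) from $M_0=0$ gives $\mathbb E[M_j;\,j\le\tau_0]\le2C_qr^{2q}$. Since $D^{2q}\le N^2M$, taking $q$ large yields
$$\mathbb P(\tau_0\le J,\ D_{\tau_0}>Lr)\le2C_q\,nN^2L^{-2q}\to0.\tag{A.6}$$

### A.3 Averaging the Covariance

The terms in $\Gamma$ in Lemma A.1(b) are not small. We remove them with a perturbed test function, in the sense of [11]. Fix $q\in\mathbb N$ and put $w=(1+|e|^2)^q$.

**Lemma A.2.** *Assume (A1–2). Let $f(\mathbf x)$ satisfy $|\nabla^if|\le K^{i/2}w$ for $0\le i\le4$. There is a function $f^\sharp$ of the state, depending linearly on $f$, such that*
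$$|f^\sharp-f|\le C_q\theta w\quad\text{at every state},$$
$$|\mathsf Pf^\sharp-f^\sharp-\delta\mathcal Lf|\le C_q\sqrt\theta\,K\delta\,w\quad\text{at every good state}.$$

*Proof.* Define
$$\Phi=Kg(\nabla_{\hat z}f)^\top+\tfrac12\nabla_{\hat z}^2f,\qquad f^\sharp=f+\operatorname{Tr}(\Phi Q)\,\mathbf 1\{(1+|e|)K|Q|\le\theta\}.$$
We have $|g|\le C|e|K^{-1/2}$, and the derivatives of $g$ are bounded. Hence
$$|\nabla^i\Phi|\le CK^{1+i/2}(1+|e|)w,\qquad 0\le i\le2.$$
This gives the first claim.

Now start from a good state. The quantity $(1+|e|)K|Q|$ is $O_*(\theta^2)$, both now and one block later. The indicator therefore equals one now, and equals one later outside a negligible event. By the Cauchy–Schwarz inequality we may drop it.

Also $e'-e=O_*(\sqrt{K\delta})=O_*(\theta)$. On the segment from $\mathbf x$ to $\mathbf x'$, the function $w$ is therefore at most its initial value times a variable with bounded moments of all orders. Taylor's formula and Lemma A.1 give
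$$\mathbb E[f(\mathbf x')-f(\mathbf x)]=\delta\mathcal Lf+N^{-1}\operatorname{Tr}(\Phi\Gamma)+w\,O_*(\theta K\delta).$$

For the correction, write
$$\Phi'Q'-\Phi Q=\Phi(Q'-Q)+(\Phi'-\Phi)Q+(\Phi'-\Phi)(Q'-Q).$$

- The first term has mean $-\Phi\Gamma/N+w\,O_*(\theta K\delta)$.
- Lemma A.1(b) gives $\mathbb E[\mathbf x'-\mathbf x]=O_*(\delta\sqrt K)$, so $\mathbb E[\Phi'-\Phi]=w\,O_*(K^2\delta)$. The second term thus has mean $w\,O_*(K^2\delta r^2)=w\,O_*(\theta^2K\delta)$.
- The third term is $w\,O_*(K^{3/2}\sqrt\delta\cdot r\sqrt\delta)=w\,O_*(\theta K\delta)$.

On adding, the terms in $\Gamma$ cancel, and $L^c\theta\le\sqrt\theta$ gives the second claim. ∎

### A.4 Proof of Proposition 3.1

Here $K$ is fixed. For $f=1+|e|^2$ we have $\mathcal Lf\le Cf$. Lemma A.2 then gives $f/2\le f^\sharp\le2f$ everywhere, and $\mathsf Pf^\sharp\le(1+C\delta)f^\sharp$ at good states. Hence $\mathbb Ef^\sharp_{\tau_0\wedge J}\le C$, and so $\mathbb P(\tau_0\le J,|e_{\tau_0}|>L)\le CL^{-2}$. With (A.6), this shows that $\mathbb P(\tau_0\le J)\to0$. The argument works for every fixed time horizon.

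We use the following case of [8, Chapter 4, Corollary 8.9]. Let $\mathcal L$ generate a Feller diffusion, with core $C_c^\infty$. Consider Markov chains with time step $\delta\to0$, and a function $\mathbf x$ of their states with fixed initial value. Suppose that:

- With probability tending to one, the chains stay in given sets up to any fixed time.
- For each $f\in C_c^\infty$ there are uniformly bounded $f^\sharp$ such that $f^\sharp-f(\mathbf x)$ and $\delta^{-1}(\mathsf Pf^\sharp-f^\sharp)-\mathcal Lf(\mathbf x)$ tend to zero uniformly on those sets.

Then $\mathbf x_{\lfloor t/\delta\rfloor}$ converges in law, as a process, to the diffusion.

Our $\mathcal L$ is uniformly elliptic, and its coefficients are smooth and bounded with bounded derivatives. Thus $C_c^\infty$ is a core. The two conditions hold for the sets of good states, by the first paragraph and Lemma A.2.

Finally, by Lemma A.1(a), all particles at all steps are uniformly within $o_{\mathbb P}(1)$ of the mean at the start of their block. This proves the first assertion, and transfers the convergence from block times to all steps. ∎

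### A.5 Proofs of Proposition 3.2 and Corollary 3.3

*The generator near the true state.* Let $f(\mathbf x)=F(x,e)$. If the derivatives of $F$ up to order four are $O(w)$, then Lemma A.2 applies to a constant multiple of $f$. Define
$$\mathcal AF=-(\mathsf M(x)e)\cdot\nabla_eF+\operatorname{Tr}(S(x)\nabla_e^2F),\qquad \mathsf M=\frac\kappa K\,SI .$$
Under (3.1), the diffusion matrix of $\hat Z-Z$ is
$$S(\hat x)+S(x)+(\beta(\hat x)-\beta(x))a(x)(\beta(\hat x)-\beta(x))^\top=2S(x)+O(K^{-1/2}|e|).$$
Its drift is $\kappa S(\hat x)g+O(1)$, and $\sqrt K\,S(\hat x)g=-S(x)I(x)e+O(K^{-1/2}|e|^2)$. Itô's formula therefore gives
$$|K^{-1}\mathcal Lf-\mathcal AF|\le CK^{-1/2}\big(|e|^2|\nabla_eF|+|e||\nabla_e^2F|+|\nabla F|+|\nabla^2F|\big).\tag{A.7}$$

*Confinement.* Fix a compact set $\mathcal K\ni x_0$ on which $I$ is positive definite. Take $F=(1+e^\top S(x)^{-1}e)^q$, which is comparable to $w$, with $q\ge4$ and $2q\eta>1$. Since $\kappa/K\ge1/4$, there is $c_0>0$ such that, for $x\in\mathcal K$,
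$$\mathcal AF\le F^{1-1/q}\big(C-\tfrac q2\,e^\top I(x)e\big)\le C-4c_0F .$$
The right side of (A.7) is at most $C(K^{-1/2}+|\hat z-z|)F$. Choose $\varrho>0$ so that this is at most $c_0F$ when $|\hat z-z|\le\varrho$ and $K$ is large.

Let $\tau\le\tau_0$ be the first $j$ at which the state is not good, or $x\notin\mathcal K$, or $|\hat z-z|>\varrho$. By Lemma A.2, $f/2\le f^\sharp\le2f$ everywhere, and before $\tau$,
$$\mathsf Pf^\sharp\le(1-c_0K\delta)f^\sharp+CK\delta.$$
It follows that, for $j\le J$,
$$\mathbb E[w_j;\,j\le\tau]\le C,\qquad \mathbb E[w_{\tau\wedge J};\,j\le\tau]\le C\big(1+(J-j)K\delta\big).\tag{A.8}$$
The second bound with $j=0$ gives
$$\mathbb P\big(\tau\le J,\ |e_\tau|>\min(L,\varrho\sqrt K)\big)\le CK(L^{-2q}+K^{-q})\to0 .$$
Together with (A.6), this yields
$$\limsup\mathbb P(\tau\le J)\le p_{\mathcal K}:=\mathbb P(X_t\notin\mathcal K\text{ for some }t\le T).$$
By (A3), $p_{\mathcal K}$ can be made arbitrarily small. In particular $\mathbb P(\tau_0\le J)\to0$.

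*Characteristic functions.* Fix vectors $\xi_0,\xi_1$ and a number $R>0$, and put $\xi=\sqrt{\kappa/K}\,\xi_1$. For $0\le u\le R$ let
$$F_u(x,e)=\exp\Big(\mathrm i\,\xi_0\cdot x+\mathrm i\,\xi\cdot\exp(-u\mathsf M)e-\int_0^u\xi^\top\exp(-t\mathsf M)\,S\,\exp(-t\mathsf M^\top)\,\xi\,dt\Big),$$
with $\mathsf M$ and $S$ evaluated at $x$. Then $|F_u|\le1$ and $\partial_uF_u=\mathcal AF_u$. All derivatives in $(u,x,e)$ up to order five are bounded by $C_R(1+|e|^2)^3$.

Put $j_0=J-\lfloor R/(K\delta)\rfloor$, which is nonnegative for large $K$, and $u_j=(J-j)K\delta$. At good states, Lemma A.2 and (A.7) give
$$\mathsf PF^\sharp_{u_{j+1}}-F^\sharp_{u_{j+1}}=K\delta\{\mathcal AF_{u_{j+1}}+o(1)w\}.$$
Taylor's formula in $u$ and the linearity of $f\mapsto f^\sharp$ give
$$F^\sharp_{u_{j+1}}-F^\sharp_{u_j}=-K\delta\{\mathcal AF_{u_{j+1}}+o(1)w\}.$$
Add these identities, multiply by $\mathbf 1\{j<\tau\}$, take expectations and sum over $j_0\le j<J$. By (A.8), the accumulated error and the two boundary corrections $F^\sharp-F$ are $o(1)$. Since $|F_u|\le1$,
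$$\big|\mathbb EF_0(X_{J\delta},e_J)-\mathbb EF_{u_{j_0}}(X_{j_0\delta},e_{j_0})\big|\le o(1)+4\,\mathbb P(\tau\le J).$$

The matrix $\mathsf M$ is similar, through $s$, to $(\kappa/K)sIs$. Hence $\exp(-u\mathsf M)$ decays exponentially, uniformly on $\mathcal K$. The unique solution of $\mathsf MP+P\mathsf M^\top=2S$ is $P=(K/\kappa)I^{-1}$. Therefore, for $x\in\mathcal K$,
$$\Big|F_u(x,e)-\exp\big(\mathrm i\,\xi_0\cdot x-\tfrac12\xi_1^\top I(x)^{-1}\xi_1\big)\Big|\le C(1+|e|)\exp(-c_1u),$$
with $C$ and $c_1>0$ independent of $R$. We apply this at $j_0$, where $u_{j_0}\to R$ and $j_0\delta\to T$, and use the first bound in (A.8). Letting $h\to0$, then $R\to\infty$, and then $p_{\mathcal K}\to0$, we obtain
$$\mathbb E\exp\big(\mathrm i\,\xi_0\cdot X_T+\mathrm i\,\xi_1\cdot\sqrt{\kappa/K}\,e_J\big)\to\mathbb E\exp\big(\mathrm i\,\xi_0\cdot X_T-\tfrac12\xi_1^\top I(X_T)^{-1}\xi_1\big).$$

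It remains to pass from time $J\delta$ to step $n$. Apply Lemma A.1(a) to the block containing step $n$. With probability tending to one this block starts from a good state, and then
$$\max_i\big|\sqrt K(z_n^i-Z_T)-e_J\big|=O_*(r\sqrt K)=O_*(\theta).$$
This proves Proposition 3.2. ∎

*Proof of Corollary 3.3.* For assertion 1, choose $\gamma'\in(2\alpha,1/2)$. Run the Euler filter with $N=2$ and $m=\lfloor h^{-\gamma'}/2\rfloor$, and call its estimate $\check z$. Proposition 3.2 gives $|\check z-Z_T|=o_{\mathbb P}(h^\alpha)$. Let $Z'$ be a conditionally independent draw from the exact filter. Then $(Z',\check z)$ and $(Z_T,\check z)$ have the same law. Hence $|Z'-Z_T|=o_{\mathbb P}(h^\alpha)$, which is assertion 1.

For the other two assertions, pass to a subsequence along which either $(N,m)$ is constant or $K\to\infty$. In the first case, all the errors $z_n^i-Z_T$ converge jointly in law to $\hat Z_T-Z_T$. This variable has a density, because $(X,\hat Z)$ is uniformly elliptic. In the second case, $\sqrt\kappa\,h^\alpha\to0$ and the limiting error in Proposition 3.2 has no atom. Assertion 2 follows in both cases.

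In both cases $\mathbb P(\tau_0\le J)\to0$. Lemma A.1(a) then gives $\max_{k,i}|N\rho_k^i-1|\to0$ in probability, which implies assertion 3. ∎

### A.6 Proof of Proposition 3.4

Now $\delta=mh$ satisfies $\delta\asymp\varepsilon$ and $m\delta=1+O(\delta)$. Put $e_k^i=(z_k^i-Z_{kh})/\sqrt\delta$. Fix $\mathcal K$ as in Section A.5. Consider a block that starts with $x\in\mathcal K$ and with scaled errors satisfying $|e^1|,|e^2|\le L=h^{-\eta}$. We use $O_*$ for such blocks, with $\eta$ so small that $L^c\sqrt\delta\to0$. Write $|e|_I^2=e^\top I(x)e$.

*Freezing the block.* The argument for (A.1), with the coefficients frozen at $x$, applies both to the particles and to $Z$. The terms in $\beta$ cancel, leaving
$$e_k^i=\tilde e_k^i+O_*(\sqrt\delta),\qquad \tilde e_k^i=e^i+s(x)(B^i-B^0)_{k/m}.$$
Here $B^0,B^1,B^2$ are independent standard Brownian motions, whose grid values come from $W^z$ and the $\zeta_k^i$.

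Up to a term common to both particles, the $k$th log-weight increment is
$$\sqrt\delta\,e_{k-1}^i\cdot\nabla_z\ell(X_{(k-1)h},U_k)+\frac\delta2(\tilde e_{k-1}^i)^\top\nabla_z^2\ell(x,\tilde U_k)\,\tilde e_{k-1}^i+\varepsilon\Lambda_1(x,\tilde U_k,\omega_k^i)+O_*(\delta^{3/2}).$$
Let $G_k=\nabla_z\ell(x,\tilde U_k)$. These variables are i.i.d., centred and independent of the $B^i$. We make three replacements.

- Replace $e_{k-1}^i\cdot\nabla_z\ell(X_{(k-1)h},U_k)$ by $\tilde e_{k-1}^i\cdot G_k$. The difference is $O_*(\sqrt\delta)$. Its mean given the past is $O_*(\varepsilon)$, because $U_kU_k^\top$ has conditional mean $a(X_{(k-1)h})+O(\varepsilon)$.
- Replace $\nabla_z^2\ell(x,\tilde U_k)$ by its mean $-I(x)$.
- Replace $\Lambda_1(x,\tilde U_k,\omega_k^i)$ by its mean, which does not depend on $i$.

By Burkholder's inequality, each replacement changes the sum over the block by $O_*(\sqrt\delta)$. Up to a common term, the log-weights are thus $\lambda^i+O_*(\sqrt\delta)$, where
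$$\lambda^i=\frac1{\sqrt m}\sum_{k\le m}\tilde e_{k-1}^i\cdot G_k-\frac1{2m}\sum_{k\le m}|\tilde e_{k-1}^i|_I^2 .$$

Put $R_i=|e^i|_I$, labelled so that $R=R_1\ge R_2$. For an integer $q\ge2$, let $F=R_1^{2q}+R_2^{2q}$ and $f^i=|\tilde e_m^i|_I^{2q}$. The difference of two normalized weights is the hyperbolic tangent of half the difference of the log-weights. Also $I(X_\delta)-I(x)=O_*(\sqrt\delta)$ and $R\le CL$. Hence
$$\mathsf PF=\mathbb E[f^1+f^2]+\mathcal E+(1+R)^{2q-1}O_*(\sqrt\delta),\qquad \mathcal E=\mathbb E\Big[(f^1-f^2)\tanh\frac{\lambda^1-\lambda^2}2\Big].$$
Since $\tilde e_m^i-e^i$ is a centred Gaussian vector with bounded covariance, $\mathbb E[f^1+f^2]=F+O((1+R)^{2q-2})$.

*The effect of selection.* We claim that $\mathcal E\le-c_2R^{2q-1}$ for some $c_2>0$, all large $R$, all small $h$ and all $x\in\mathcal K$. Suppose not. Then there is a sequence with $h\to0$, $R\to\infty$ and $\liminf\mathcal E/R^{2q-1}\ge0$. We may assume that $x$ and the $e^i/R$ converge, and that $R_1-R_2\to d\in[0,\infty]$. Note that $\max_k\big||\tilde e_k^i|_I-R_i\big|$ is bounded in every $\mathbb L_p$.

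Suppose first that $d=\infty$. The ratio $(f^1-f^2)/\{(R_1-R_2)R^{2q-1}\}$ is bounded in $\mathbb L_2$ and is at least $1-o_{\mathbb P}(1)$. Moreover
$$\lambda^1-\lambda^2=-\tfrac12(R_1-R_2)(R_1+R_2)+O_{\mathbb P}(R)\to-\infty .$$
Thus $\mathcal E/R^{2q-1}\to-\infty$, a contradiction.

Suppose next that $d<\infty$. Uniformly in $k$, and in every $\mathbb L_p$,
$$|\tilde e_k^i|_I=R_i+\nu_i\cdot(B^i-B^0)_{k/m}+O(1/R),\qquad \nu_i=s(x)I(x)e^i/R_i.$$
The $\nu_i$ converge to nonzero vectors. So $\nu_1\cdot(B^1-B^0)-\nu_2\cdot(B^2-B^0)$ converges to a scalar Brownian motion $b$ of positive variance. The central limit theorem for the $G_k$ now gives
$$\Big(\frac{f^1-f^2}{2qR^{2q-1}},\ \frac{\lambda^2-\lambda^1}R\Big)\Longrightarrow(d+b_1,\ d+\Theta).$$
Here $\Theta$ is $\int_0^1b_t\,dt$ plus an independent centred Gaussian variable. It has a positive density $p_\Theta$, and $\operatorname{Cov}(b_1,\Theta)>0$. By uniform integrability and Gaussian integration by parts,
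$$\frac{\mathcal E}{2qR^{2q-1}}\to-\mathbb E[(d+b_1)\operatorname{sign}(d+\Theta)]=-d\,\mathbb P(|\Theta|\le d)-2\operatorname{Cov}(b_1,\Theta)\,p_\Theta(d)<0 .$$
This is again a contradiction, and the claim is proved.

*Conclusion.* For the states considered and small $h$, we now have $\mathsf PF\le F-\frac12c_2R^{2q-1}+C$. Let $J=\lceil n/m\rceil$, and let $\tau$ be the first block index at which $x\notin\mathcal K$ or $\max_i|e^i|>L$. Since $F_0=0$, summation gives
$$\mathbb EF_{\tau\wedge J}+\frac{c_2}2\,\mathbb E\sum_{j<\tau\wedge J}R(j)^{2q-1}\le CJ,$$
where $R(j)$ is the value of $R$ at the start of block $j$.

The first term shows that $\mathbb P(\tau<J)\le p_{\mathcal K}+CJL^{-2q}$. For large $q$ this is $p_{\mathcal K}+o(1)$. Within a block $j<\tau$, the conditional mean of $\max_i|e_k^i|^2$ is at most $C(1+R(j)^2)$. The second term therefore gives
$$\mathbb E\Big[\frac1n\sum_{k=1}^n\max_i|e_k^i|^2;\ \tau\ge J\Big]\le C .$$
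Since $p_{\mathcal K}$ can be made arbitrarily small and $\delta\asymp h^{1/2}$, the proposition follows. ∎
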